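# "All" and "Any" Questions Together Beat Individual Labeling Where Neither Can Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotator may be asked whether all points of a set belong to a class, or whether any of them does. We study how many such questions are needed to recover $N$ independent binary labels exactly, when answers are correct and all questions cost the same. If every class probability lies in $[0.382,0.618]$, classical results show that neither type alone improves on labeling points one at a time. We prove that the two types together do. Given two equal piles whose class probabilities differ by any $\Delta>0$, an algorithm that knows only which probability is larger saves an explicit fraction of the questions as $N\to\infty$. The fraction is at least $4\Delta^3/(1+\Delta)^3$. The algorithm asks about at most two points at a time. Among such algorithms, for probabilities $(1\pm\Delta)/2$, the cubic order is optimal up to a logarithmic factor. In contrast, when all points share one probability in $[0.415,0.585]$, individual labeling is optimal for every $N$, even against questions of unlimited size. It is beaten at $0.39$ for large $N$, so Ungar's golden-ratio cutoff does not carry over to the two types.

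## 1 Introduction

Labeled data are expensive, and one way to lower their cost is to change the question put to the annotator. Huang, Yang and Fu (2025) proposed an active learning framework that supplements the usual "Class" question with two others. An "All" question asks whether every point of a set is in a given class, and an "Any" question asks whether at least one is. Their rate analysis covers single-point questions. It leaves open whether offering both multi-point types achieves anything that the better of the two could not.

For confidently predicted points, the use of each type is clear: "All" confirms many likely positives and "Any" clears many likely negatives. Uncertainty-based methods, however, select points whose class probabilities are near $1/2$. With two classes, an "Any" question is a pooled test in the sense of group testing (Aldridge, Johnson and Scarlett, 2019). Ungar (1960) proved that pooling is useless once the common prevalence reaches $(3-\sqrt5)/2\approx0.382$. The monotonicity theorem of Yao and Hwang (1988) extends this to unequal probabilities; see Malinovsky (2018). By symmetry, "All" questions are useless when every probability is at most $0.618$.

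Several richer models have been studied. Sobel, Kumar and Blumenthal (1970) considered a three-outcome test that answers both questions for the price of one. Ben-Asher and Newman (1995) studied decision trees with AND and OR queries for Boolean functions. Tran, McMorrow and Scarlett (2026) let each test choose its threshold, with nonadaptive designs and sparse positives. Closest to our setting, Marchesoni-Acland et al. (2023) annotate a dataset by asking whether a proposed labeling of a few points is correct, and select the proposals by heuristic search. To our knowledge, no earlier work determines when such yes/no questions can beat individual labeling near probability $1/2$.

Our findings are threefold. (1) Any variation in the class probabilities, however slight, lets the two types together save a positive fraction of the questions. We give an algorithm and compute its saving exactly. (2) Variation is necessary: for a common probability in $[0.415,0.585]$ nothing can be saved. The range of common probabilities with no saving is nevertheless smaller than the classical one. (3) When the probabilities are within $\epsilon$ of $1/2$, questions on at most two points save a fraction $O(\epsilon^3\log(1/\epsilon))$. Our algorithm matches this up to the logarithm for piles at $1/2\pm\epsilon$.

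Section 2 fixes the model and Section 3 describes two algorithms. Section 4 states the results, Section 5 evaluates them numerically, and Section 6 lists what remains open. The supplementary material at the end contains the proofs.

## 2 Background and Notation

The points $x_1,\dots,x_N$ have independent labels $y_i\in\{0,1\}$ with $\Pr(y_i=1)=p_i\in(0,1)$. For a set $\mathcal G$ of points, $\mathrm{All}(\mathcal G)$ asks whether every label in $\mathcal G$ is 1, and $\mathrm{Any}(\mathcal G)$ asks whether some label is 1. The questions about class 0 are equivalent to these. On a single point, both are the "Class" question.

A *strategy* chooses questions adaptively, receives correct answers, and stops when only one labeling is consistent with them. Let $T$ be its number of questions. Individual labeling has $T=N$, and we call $1-E[T]/N$ the *saving*. Logarithms are natural unless a base is shown, and $h(p)=-p\log p-(1-p)\log(1-p)$.

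A *check* proposes a label for each point of a set. It *passes* if all the proposals are right and *fails* otherwise. Thus "All" is the check that proposes only ones, and "Any", with its answer reversed, is the check that proposes only zeros. General checks are the questions of Marchesoni-Acland et al. (2023).

Our benchmark is the result of Ungar (1960) and Yao and Hwang (1988). If every $p_i\ge(3-\sqrt5)/2$, then every strategy that uses only "Any" has $E[T]\ge N$. Symmetrically, if every $p_i\le(\sqrt5-1)/2$, the same holds for "All".

## 3 Methodology

### 3.1 The two-pile algorithm

Suppose that the points form two piles, with label 1 more frequent in pile 1 than in pile 0. Every step of the algorithm draws one new point and asks at most one question. The saving comes from steps that need no question.

The algorithm keeps an ordered list of *candidates*, namely all labelings of the drawn points that agree with the answers. The list has three properties.

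- Neighboring candidates differ at exactly one point, called their *link*, and no point serves as two links.
- Each candidate has a *type* in $\{0,1\}$, and types alternate along the list.
- A candidate of type $v$ assigns label $1-v$ to its links.

One candidate is marked as the *root*. The parts of the list on its two sides are the *arms*. An empty arm ends at the root.

> **Algorithm 1.** Start with the empty labeling as the only candidate and the root, with type 0. Repeat steps 1–5.
>
> 1. Let $e$ be the end of the shorter arm, choosing either in a tie, and let $v$ be its type. If pile $v$ is empty, go to step 6.
> 2. Draw a point $x$ from pile $v$.
> 3. If $e$ is the only candidate, record a failure without asking anything. Otherwise let $z$ be the link of $e$, and check whether $z$ and $x$ both have label $v$.
> 4. After a pass, delete $e$ and give $x$ label $v$ in the other candidates. If $e$ was the root, its neighbor becomes the root.
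> 5. After a failure, give $x$ label $1-v$ in all candidates. Append beyond $e$ a copy of $e$ in which $x$ has label $v$, and give the copy type $1-v$.
> 6. Find the true candidate by binary search, asking the labels of links. Label the undrawn points individually.

Only $e$ gives $z$ the label $1-v$. Hence steps 4 and 5 retain exactly the consistent labelings, and they preserve the three properties. The check in step 3 is an "All" question if $v=1$ and an "Any" question if $v=0$.

The intuition is that $z$ usually has label $v$, so the question mostly reveals the label of $x$. The working end of the list then moves like a random walk. Drawing from pile $v$ for a question about label $v$ makes the walk drift inward. Whenever the list shrinks to one candidate, the next point enters for free. Walks that undo their own wrong steps also appear in the noisy search of Feige et al. (1994).

### 3.2 A four-point algorithm

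When all points have the same probability, there are no piles to exploit. The following variant of Ungar's pairing procedure still uses both types.

> **Algorithm 2.** Pair the points and ask "Any" of each pair. Take the positive pairs two at a time, say $\{x_1,x_2\}$ and $\{x_3,x_4\}$.
>
> 1. Ask $\mathrm{All}(x_1,x_3)$. If "Yes", finish by asking the labels of $x_2$ and $x_4$.
> 2. Otherwise ask $\mathrm{All}(x_2,x_4)$. If "No", the labels are $1001$ or $0110$; finish by asking the label of $x_1$.
> 3. Otherwise ask $\mathrm{Any}(x_1,x_3)$. If "No", the labels are $0101$. If "Yes", they are $1101$ or $0111$; ask the label of $x_1$.
>
> Label any leftover points individually.

## 4 Theory

We establish (1) the exact saving of Algorithm 1, (2) a lower bound showing that its use of unequal probabilities is necessary, and (3) a nearly matching bound for questions on two points.

### 4.1 Unequal probabilities

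**Theorem 1.** *Let piles 0 and 1 contain $N/2$ points each, with probabilities $0<p_L<p_H<1$, and put $\Delta=p_H-p_L$. Algorithm 1 always recovers the labels with $T\le N+\log_2N$. As $N\to\infty$, its saving converges to*
$$\gamma=\frac{(1+\Delta)\,\Delta^3}{4\,p_H^2\,(1-p_L)^2}\ \ge\ \frac{4\Delta^3}{(1+\Delta)^3}.$$

The two probabilities may lie on the same side of $1/2$, and the algorithm does not use their values. A classifier therefore need not be calibrated. It only has to split an independently sampled pool into halves better than chance.

### 4.2 Equal probabilities

**Theorem 2.** *Suppose that every $p_i\in[0.415,0.585]$, and let $\bar p$ be their mean. For every $N$ and every strategy using "All" and "Any" questions of any size,*
$$1-\frac{E[T]}N\ \le\ \frac{h(\bar p)-N^{-1}\sum_ih(p_i)}{\log\{1/\min(\bar p,1-\bar p)\}}.$$
*In particular, if the $p_i$ are equal, individual labeling is optimal.*

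The numerator is the mutual information between a uniformly chosen point and its label. In this range, the saving is thus limited by what the points reveal about their labels, and a bias shared by all points is of no use. The conclusion fails near the ends of the classical interval.

**Theorem 3.** *If every $p_i=p$ and $q=1-p$, the saving of Algorithm 2 converges to*
$$\frac{q^3+7q^2-3q-1}{4(1+q)},$$
*which is positive for all $p\le0.39$.*

These theorems combine as follows. Let the points be independent copies of $X$, with known $p(x)=\Pr(Y=1\mid X=x)\in(0,1)$. Let $\sigma$ be the limit of the best expected saving, which exists by subadditivity of the optimal cost.

**Corollary 1.**

1. *With "All" and "Any" questions, $\sigma>0$ unless $p(X)$ is almost surely a constant in $(0.39,0.61)$. If it is a constant in $[0.415,0.585]$, then $\sigma=0$.*
2. *With general checks, $\sigma=0$ if and only if $p(X)=1/2$ almost surely. If $p(X)$ is a constant $p<1/2$, then $\sigma\ge(1-2p)^3/\{2(1-p)^3\}$.*

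For general checks, the classical interval therefore shrinks to the single point $1/2$.

### 4.3 The order of the saving

For piles at $(1\pm\Delta)/2$, arbitrary yes/no questions save a fraction of order $\Delta^2$ by Huffman coding. Two-point questions cannot do so.

**Theorem 4.** *There is an absolute constant $K$ with the following property. If $0<\epsilon\le1/4$ and $|p_i-1/2|\le\epsilon$ for all $i$, then every strategy using checks on at most two points satisfies*
$$1-E[T]/N\le K\epsilon^3\log(1/\epsilon).$$

Together with Theorem 1, this shows that the best limiting saving of two-point questions on these piles is $\Delta^{3+o(1)}$ as $\Delta\to0$.

## 5 Numerical Illustration

The table evaluates the limiting savings from the formulas above. The last column is the entropy bound, which arbitrary yes/no questions attain.

| $(p_L,p_H)$ | One type alone | Both types | Entropy bound |
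|---|---|---|---|
| $(0.40,0.60)$ | 0 | 1.85% (Algorithm 1) | 2.90% |
| $(0.45,0.55)$ | 0 | 0.30% (Algorithm 1) | 0.72% |
| $(0.40,0.50)$ | 0 | 0.31% (Algorithm 1) | 1.45% |
| $(0.385,0.385)$ | 0 | 0.54% (Algorithm 2) | 3.85% |
| $(0.45,0.45)$ | 0 | 0 (optimal) | 0.72% |

Nearly fair labels leave little to save under any method. In the first row, Algorithm 1 obtains about 64% of what is available.

## 6 Concluding Remarks

Near probability $1/2$, "All" and "Any" questions are each useless, yet together they give a saving exactly when the class probability varies across the population. Two quantitative problems remain open. We have not decided the common probabilities between $0.39$ and $0.415$, or their mirror images. For questions of unlimited size and two piles in $[0.415,0.585]$, our bounds place the best saving only between orders $\Delta^3$ and $\Delta^2$. The results also assume a perfect annotator and a cost that does not depend on the size of the question.

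## Supplementary Material

### S1 Proof of Theorem 1

The first draw is free and the list never has more than $N+1$ candidates. Hence $T\le N-1+\lceil\log_2(N+1)\rceil\le N+\log_2N$.

For the saving, first let the piles be infinite. Read type subscripts modulo 2, and put
$$s_0=1-p_L,\quad s_1=p_H,\quad f_v=1-s_v,\quad\lambda_v=s_v/f_v,\quad\beta=1/(\lambda_0\lambda_1).$$
A point from pile $v$ has label $v$ with probability $s_v$. Note that $\Delta=s_v-f_{v+1}$ and $1-\beta=\Delta/(s_0s_1)>0$.

**The Markov chain.** Let $t$ be the type of the root and let $a\le b$ be the arm lengths. Given the answers, the posterior is the prior restricted to the list. A candidate appended to one of type $v$ has $\lambda_v$ times its weight. The root moves only when one arm is empty. By induction, the candidate at distance $j$ from the root has weight
$$w_t(j)=\lambda_t\lambda_{t+1}\cdots\lambda_{t+j-1}$$
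relative to the root. The total weight is
$$Z(t,a,b)=1+\sum_{j=1}^aw_t(j)+\sum_{j=1}^bw_t(j).$$

The working type is $v=t+a$. A pass has probability $s_v\{1-w_t(a)/Z\}$, which is zero when $b=0$. A failure has probability $f_v\{Z+w_t(a+1)\}/Z$. Thus $(t,a,b)$ is a Markov chain. Each transition probability equals $Z(\text{new})/Z(\text{old})$ times the following multiplier.

| Outcome | New state | Multiplier |
|---|---|---|
| failure, $a<b$ | $(t,a+1,b)$ | $f_v$ |
| failure, $a=b$ | $(t,a,b+1)$ | $f_v$ |
| pass, $a\ge1$ | $(t,a-1,b)$ | $s_v$ |
| pass, $a=0<b$ | $(t+1,0,b-1)$ | $s_t\lambda_t$ |

The chain is irreducible. Passes lead from any state to $b=0$. A failure and a pass lead from $(t,0,0)$ to $(t+1,0,0)$. Failures followed by passes lead from $(t,0,0)$ to any $(t,a,b)$.

**An invariant measure.** Define
$$\nu(t,a,b)=\frac{\beta^b}{\lambda_t}\times\begin{cases}1,&a<b,\\ f_{t+b+1},&a=b.\end{cases}$$
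To show that $\mu=\nu Z$ is invariant, it suffices to show that $\nu$ is invariant under the multipliers. Fix $(t,a,b)$, and write $v=t+a$ and $\nu_0=\beta^b/\lambda_t$.

If $a\ge1$, the inflow from $(t,a-1,b)$ is $f_{v+1}\nu_0$. If $a=0$, the inflow from $(t+1,0,b+1)$ is $\beta^{b+1}s_{t+1}=f_{v+1}\nu_0$. When $a=b$ there is no other inflow, as required.

When $a\le b-2$, the other inflow is $s_{v+1}\nu_0$, from $(t,a+1,b)$. When $a=b-1$, the other inflows come from $(t,b,b)$ and $(t,a,a)$, and they total
$$s_{v+1}f_v\nu_0+f_vf_{v+1}\nu_0/\beta=s_{v+1}(f_v+s_v)\nu_0=s_{v+1}\nu_0.$$
In both cases the whole inflow is $\nu_0$. This proves invariance.

**Its mass.** Fix the working type $v$, so that $t=v-a$, and put $d=b-a$. Let $u_0=1$ and $u_j=1/(\lambda_{v+1}\cdots\lambda_{v+j})$. Then
$$\frac{w_t(a-j)}{w_t(a)}=u_j,\qquad\frac{w_t(a+j)}{w_t(a)}=u_j\beta^{-j},\qquad\frac{\beta^aw_t(a)}{\lambda_t}=\frac{u_a}{\lambda_v}.$$
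With $\phi_0=f_{v+1}$ and $\phi_d=1$ for $d\ge1$, it follows that
$$\mu(t,a,b)=\frac{\beta^d\phi_d}{\lambda_v}\,u_a\Big(u_a+2\sum_{j<a}u_j+\sum_{j=1}^du_j\beta^{-j}\Big).$$
Summing geometric series gives
$$U:=\sum_{j\ge0}u_j=\frac{s_v}{\Delta},\qquad U-1=\frac{f_{v+1}}\Delta,\qquad\sum_{d\ge0}\beta^d\phi_d=\frac{f_{v+1}s_{v+1}}\Delta.$$
Since $\sum_au_a(u_a+2\sum_{j<a}u_j)=U^2$, the states of working type $v$ have total mass
$$\frac1{\lambda_v}\Big\{U^2\,\frac{f_{v+1}s_{v+1}}\Delta+\frac{U(U-1)}{1-\beta}\Big\}=\frac{2f_0f_1s_0s_1}{\Delta^3}.$$
This is finite and does not depend on $v$. The two states with $b=0$ have total mass
$$\frac{f_1}{\lambda_0}+\frac{f_0}{\lambda_1}=\frac{f_0f_1(1+\Delta)}{s_0s_1}.$$

An irreducible chain with a finite invariant measure is positive recurrent. By the ergodic theorem, almost surely each pile supplies a limiting fraction $1/2$ of the draws, and the limiting fraction of free draws is $(1+\Delta)\Delta^3/(4s_0^2s_1^2)=\gamma$.

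With piles of size $N/2$, the loop therefore runs for $N-o(N)$ steps, of which $\gamma N+o(N)$ are free. Hence $T/N\to1-\gamma$ almost surely, and in expectation by bounded convergence. The lower bound on $\gamma$ follows from $s_0s_1\le(1+\Delta)^2/4$. ∎

### S2 Proof of Theorem 2

For both lower bounds we may assume that the strategy is deterministic and never asks a question whose answer is known. Let $r_n$ be the conditional probability of a specified answer to question $n$. The answers and the labels determine each other, so the chain rule gives
$$\sum_ih(p_i)=E\sum_{n\le T}h(r_n).\tag{1}$$

A point is *wrong* in a check if its label differs from the proposal. It is *singled out* if it is the only wrong point of that check. A point is *confirmed* once it has appeared in a passed check. A failed check is *open* while none of its wrong points is confirmed, and *closed* otherwise. The answers determine which checks are open.

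Part (a) of the next lemma is the critical-clause observation of Paturi, Pudlák and Zane (1999).

**Lemma 1.** *(a) When a strategy stops, every unconfirmed point is singled out by some open check.*

*(b) Suppose that all $p_i\in[1-Q,Q]$. If a pass of the next check would confirm $k$ new points and close $c$ open checks, then its conditional probability of passing is at most $Q^{k-c}$.*

*Proof.* For (a), flipping an unconfirmed point that is never singled out changes no answer.

For (b), pick for each of the $c$ checks a new point whose confirmation would close it. Let $\mathcal J$ be the set of the other new points, so $|\mathcal J|\ge k-c$. Take a labeling $y$ that agrees with the history and passes the next check. No earlier passed check meets $\mathcal J$, and under $y$ every earlier failed check has a wrong point outside $\mathcal J$. So all modifications of $y$ on $\mathcal J$ agree with the history. They have total probability at least $Q^{-|\mathcal J|}\Pr(y)$. Different such $y$ agree on $\mathcal J$, so their sets of modifications are disjoint. Summing over $y$ proves (b). ∎

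Now let $Q=0.585$. By symmetry assume $\bar p\le1/2$, and put $L=\log\{(1-\bar p)/\bar p\}\ge0$. Let $\kappa$ be the number of confirmed zeros plus the number of open "All" checks. It starts at zero. By Lemma 1(a), its final value is at least the number of zero labels.

A "Yes" answer leaves $\kappa$ unchanged. Let $r_n$ be the probability of "No", and let $j_n$ be the increase of $\kappa$ that "No" would cause. For an "All" question, $j_n\le1$. For an "Any" question, Lemma 1(b) gives $r_n\le Q^{j_n}$. We have $N(1-\bar p)\le E\sum_nr_nj_n$, so (1) yields
$$\sum_ih(p_i)+N(1-\bar p)L\le E\sum_{n\le T}\{h(r_n)+r_nj_nL\}.\tag{2}$$

We claim that every summand is at most $\log(1/\bar p)$. If $j_n\le1$, this follows from
$$\max_r\{h(r)+rL\}=\log(1+e^L)=\log(1/\bar p).$$
If $j_n\ge2$, then $r_n\le Q^2<1/2$. Also $r_nj_n\le j_nQ^{j_n}\le2Q^2$, because $Q\le2/3$. It therefore suffices that
$$h(Q^2)\le\log\frac1{\bar p}-2Q^2\log\frac{1-\bar p}{\bar p}.$$
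The derivative of the right side is $(2Q^2-1+\bar p)/\{\bar p(1-\bar p)\}$, which is positive on $[0.415,0.5]$. At $\bar p=0.415$ the right side exceeds $0.644$, while $h(Q^2)<0.643$. This proves the claim.

The right side of (2) is thus at most $E[T]\log(1/\bar p)$. Substituting $(1-\bar p)L=\log(1/\bar p)-h(\bar p)$ completes the proof. ∎

### S3 Proofs of Theorem 3 and Corollary 1

Algorithm 2 first asks $\lfloor N/2\rfloor$ questions. It then processes $N(1-q^2)/4+O(1)$ groups of four on average. A group takes three further questions, or four if its labels are $1101$ or $0111$. Hence
$$\frac{E[T]}N\to\frac12+\frac{1-q^2}4\Big\{3+\frac{2p^3q}{(1-q^2)^2}\Big\}=1-\frac{q^3+7q^2-3q-1}{4(1+q)}.$$
The cubic is increasing on $[0.61,1]$ and equals $0.001681$ at $q=0.61$. This proves Theorem 3.

For the corollary, suppose first that $p(X)$ is not constant. Split the points at a median of $p(X)$, randomizing ties so that each pile has probability $1/2$. Given only pile membership, the labels are independent with probabilities $p_L<p_H$. The pile sizes differ by $O(\sqrt N)$ in expectation. Labeling the excess individually and applying Theorem 1 gives $\sigma>0$. The constant cases of part 1 follow from Theorems 2 and 3 and symmetry.

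For part 2, let $p(X)=p<1/2$, and exchange the names of the two labels on half of the points. This gives piles at $p$ and $1-p$, and the questions of Algorithm 1 become checks on the original labels. Theorem 1 applies with $\Delta=1-2p$. The case $p>1/2$ is symmetric. For $p=1/2$, (1) gives $E[T]\ge N$. ∎

### S4 Proof of Theorem 4

All implied constants are absolute. We may assume that $E[T]\le N$ and, by enlarging $K$, that $\epsilon$ is small. Put $Q=1/2+\epsilon$ and $\rho=Q/(1-Q)=1+O(\epsilon)$.

**Step 1: few checks are redundant.** Call a check *redundant* if it singles out a point that an earlier check also singled out. Let $R$ be the number of such checks. We show that
$$E[R]=O(\epsilon^2N).\tag{3}$$

Count the confirmed points plus the open checks that are not redundant. By Lemma 1(a), the final count is at least $N$. A redundant check adds nothing. Any other check adds at most one, unless it passes, confirms two new points, and closes no non-redundant check. In that case it adds two.

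A redundant check closes together with the first check that singled out the same point. So in the exceptional case no check is closed at all, and Lemma 1(b) bounds the pass probability by $Q^2$. If $M$ counts the checks with pass probability at most $Q^2$, we obtain $N\le T-R+M$. By (1),
$$\{\log2-h(Q^2)\}E[M]\le E[T]\log2-\sum_ih(p_i)=O(\epsilon^2N).$$
This proves (3).

**Step 2: a refined history.** For the analysis only, a helper reveals extra information after each check. The strategy itself is unchanged. Given everything revealed, the unknown labels will be described by independent *blocks*.

A block of size $k$ is a random value $J\in\{1,\dots,k\}$ in which the probabilities of neighboring values have ratio in $[1/\rho,\rho]$. Each unknown label is attached to a *gap* $(i,i+1)$ of one block, and it equals the indicator of $J\le i$ or of $J>i$. Every gap carries at least one point. Blocks of size one are discarded. We also maintain the following property.

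> (P) If a point shares its gap with another point, or if $J$ is not one of the two values adjacent to that gap, then the point has already been singled out.

Initially every point is a block of size two. Restricting a block to an interval preserves all these conditions.

Let $\omega(k)=1/(1+\rho+\dots+\rho^{k-1})\le1/k$. In a block of size $k$, each value has probability between $\omega(k)$ and $\rho^{k-1}\omega(k)$. These bounds enclose $1/k$ and differ by at most $\rho-1$. Hence $\omega(k)$ and all these probabilities are $1/k+O(\epsilon)$, uniformly in $k$. The ratio condition also implies that an end segment of $i$ values has probability at least $\omega(k)/\omega(i)$.

Put $F(k)=2-2\omega(k)$, so that $F(1)=0$ and $F(2)=1+2\epsilon$. Suppose a block is split into $m\le3$ parts with sizes $k_j$ and probabilities $P_j$. The expected decrease of $F$ is
$$2\Big\{\sum_jP_j\,\omega(k_j)-\omega(k)\Big\}\le\frac{2(m-1)}k+O(\epsilon).\tag{4}$$

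**Step 3: the effect of one check.** Condition on the refined history. Let $D$ be the expected decrease of the sum of $F$ over the blocks, and let $I$ be the expected decrease of their total entropy. Let $\pi$ be the probability that the check is redundant. Put $g(\pi)=\pi\log(e/\pi)$, which is increasing and concave on $[0,1]$ with $g(0)=0$. We claim that, for $\theta=K_0\epsilon$ with a suitable absolute constant $K_0$,
$$D+\theta I\le F(2)+\theta\log2+O(\epsilon^3)+O(\epsilon)\,g(\pi).\tag{5}$$

Every step below has at most three outcomes, so $I\le\log3$. Thus (5) holds for small $\epsilon$ whenever $D\le8/9+O(\epsilon)$. It also holds if the answer is already determined. Otherwise we drop from the check any point known to be right, which leaves three cases.

*Case 1: the check involves one block, of size $k$.* The passing values form an interval.

If it is an end segment, reveal only the answer. For $k=2$ we have $D=F(2)$ and $I\le\log2$. For $k\ge3$, (4) gives $D\le2/3+O(\epsilon)$.

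If it is $\{2,\dots,k-1\}$, a failure leaves the two values $1$ and $k$, whose probabilities before the check differ by $O(\epsilon)$. When the likelier value occurs, the helper reveals it with the probability that makes the two equally likely if nothing is revealed. This event has probability $O(\epsilon)$, so $D\le2/3+O(\epsilon)$. An unresolved failure leaves a block of size two with all its points on one gap. To verify (P), suppose $J=1$. A point alone on the first gap has just been singled out, and the old property (P) covers every other point. The case $J=k$ is symmetric.

For any other interval, $k\ge4$. Reveal whether $J$ lies to its left, inside it, or to its right. Then $D\le4/k+O(\epsilon)$, which suffices for $k\ge5$. For $k=4$, one outer part has two values. At its outermost value the check is redundant by (P). So $\pi\ge1/4-O(\epsilon)$, and the last term of (5) absorbs the $O(\epsilon)$ excess.

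*Case 2: the check involves two blocks, of sizes $k\ge l$, and each point is wrong only at one end value.* Reveal only the answer. A pass leaves independent blocks of sizes $k-1$ and $l-1$.

The failing pairs of values form an L-shaped path of $k+l-1$ values. Ordered along this path, they form a block. Property (P) persists. Indeed, the only points newly subject to it are the two checked points, and each becomes so only when it is wrong and the other is right.

The pass probability is $r=(1-1/k)(1-1/l)+O(\epsilon)$. Therefore
$$\begin{aligned}D&=F(k)+F(l)-r\{F(k-1)+F(l-1)\}-(1-r)F(k+l-1)\\&=1-\frac{(k-2)(l-2)}{kl}+O(\epsilon).\end{aligned}$$
This suffices for $l\ge3$. For $l=2$,
$$D-F(2)=2\{r\,\omega(k-1)+(1-r)\,\omega(k+1)-\omega(k)\}.$$
The right side increases with $r$, and $r\le Q\{1-\omega(k)\}$. Substituting this bound gives
$$D-F(2)\le2\omega(k)\Big\{\frac{(\rho-1)^2}\rho+\frac{\rho-1}\rho\,\omega(k+1)\Big\}=O(\epsilon^3+\epsilon/k^2).$$
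Since $r=1/2-1/(2k)+O(\epsilon)$, this bound is $O\{\epsilon^3+\epsilon(r-1/2)^2\}$. On the other hand, $I=h(r)\le\log2-2(r-1/2)^2$. A large enough $K_0$ gives (5). This is the only condition on $K_0$.

*Case 3: the check involves two blocks, of sizes $k$ and $l$, and its first point is wrong on an end segment of $i\ge2$ of the $k$ values.* Here $k\ge3$, and the segment has probability $\delta\ge2/k-O(\epsilon)$. Reveal the label of the first point. If that point is right, also reveal the label of the second. For $l\ge3$, (4) gives
$$D\le\frac2k+\frac23\Big(1-\frac2k\Big)+O(\epsilon)\le\frac89+O(\epsilon).$$
For $l=2$,
$$D-F(2)=\delta\{2\omega(i)-F(2)\}+2\{(1-\delta)\,\omega(k-i)-\omega(k)\}.$$
The first term is nonpositive. Because $\delta\ge\omega(k)/\omega(i)$, the expression in the second braces is at most
$$(\rho^i-1)\,\omega(k)=(\rho-1)\,\omega(k)/\omega(i)\le(\rho-1)\delta.$$
Also $I\le\log2+h(\delta)$, and both $\delta$ and $h(\delta)$ are at most $g(\delta)$.

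By (P), the check is redundant if the second point is right and the first block takes a value in the segment that is not adjacent to the checked gap. Hence $\pi\ge(1-Q)^2\delta\ge\delta/16$, and so $g(\delta)\le16g(\pi)$. This proves (5).

**Step 4: summation.** Consider the sum of $F$ over the blocks plus $\theta$ times their entropy. It starts at $N\{F(2)+\theta\log2-O(\epsilon^3)\}$ and ends at zero. The tangent to $g$ at $\epsilon^2$ gives $g(\pi)\le2\pi\log(1/\epsilon)+\epsilon^2$, and the expected sum of $\pi$ over all checks is $E[R]$. Summing (5) and using (3) and $E[T]\le N$, we obtain
$$(N-E[T])\{F(2)+\theta\log2\}\le O\{N\epsilon^3\log(1/\epsilon)\}.$$
Since $F(2)\ge1$, the theorem follows. ∎

## References

Aldridge, M., Johnson, O. and Scarlett, J. (2019), 'Group testing: an information theory perspective', arXiv:1902.06002.

Ben-Asher, Y. and Newman, I. (1995), 'Decision trees with AND, OR queries', *Proceedings of the Tenth Structure in Complexity Theory Conference*.

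Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994), 'Computing with noisy information', *SIAM Journal on Computing* 23, 1001–1018.

Huang, Y., Yang, J.-F. and Fu, H. (2025), 'Efficient human-in-the-loop active learning: a novel framework for data labeling in AI systems', arXiv:2501.00277.

Malinovsky, Y. (2018), 'Conjectures on optimal nested generalized group testing algorithm', arXiv:1805.01345.

Marchesoni-Acland, F., Morel, J.-M., Kherroubi, J. and Facciolo, G. (2023), 'Optimal and efficient binary questioning for human-in-the-loop annotation', arXiv:2307.01578.

Paturi, R., Pudlák, P. and Zane, F. (1999), 'Satisfiability coding lemma', *Chicago Journal of Theoretical Computer Science*.

Sobel, M., Kumar, S. and Blumenthal, S. (1970), 'Symmetric binomial group-testing with 3 outcomes', Technical Report 149, University of Minnesota.

Tran, T.-K., McMorrow, D. and Scarlett, J. (2026), 'Group testing with selectable thresholds', arXiv:2607.14448.

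Ungar, P. (1960), 'The cutoff point for group testing', *Communications on Pure and Applied Mathematics* 13, 49–54.

Yao, Y. C. and Hwang, F. K. (1988), 'A fundamental monotonicity in group testing', *SIAM Journal on Discrete Mathematics* 1, 256–259.
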